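\documentclass[12pt]{article}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of directional FDR control for replicability from a primary to a follow-up study}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heller, Bogomolov, Benjamini and Sofer showed that $r$-values control the directional false discovery rate of replicability claims when the primary study chooses the direction of testing. We give a short, self-contained proof that covers all three of their settings for the primary study. Each false claim is charged to one study only, so two sums replace the analysis of nine configurations. The resulting bound is smaller, and stability of the selection rule is needed in only one of the three settings. We also make the dependence conditions precise, and show by examples that the result fails if they are read more loosely.
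\end{abstract}

\section{Introduction}

A primary study tests many features against two-sided alternatives, and a follow-up study tests some of them again, each in the direction suggested by the primary study. A claim that a feature has replicated in that direction is true only if both studies have an effect in that direction. We wish to control the false discovery rate (FDR) of such claims.

For one-sided hypotheses, Bogomolov and Heller \cite{BH13} gave a procedure that does so, and Heller, Bogomolov and Benjamini \cite{HBB14} generalized it and expressed it through $r$-values. Heller, Bogomolov, Benjamini and Sofer \cite[Theorem 3.1]{HBBS15} showed that the same $r$-values serve for two-sided hypotheses, with no doubling of the $p$-values; see \cite{Sofer17} for their use in genetics. Their proof goes through the nine configurations of a feature's effects in the two studies. It assigns to each possible false claim one of three bounds, which rest on the primary study, on the follow-up study, and on both together. For the derivation of these bounds in each of three dependence settings, and for the passage from $r$-values to a step-up procedure, it refers to the supplement of \cite{HBB14}.

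In this note we prove the theorem directly. Once we condition on the primary study, the directions are fixed and the follow-up study performs one test per selected feature. The errors of these tests can be bounded all at once. Any remaining false claim concerns a feature with an effect in the follow-up study, and it can occur in only one direction, which does not depend on the data. A single one-sided primary $p$-value therefore accounts for it. This explains why there is no factor of two. It also removes the table of configurations and the bound that rests on both studies. In addition, one integral handles both settings with arbitrary dependence, and one min--max formula handles the $r$-values.

The tools are known, and we prove what we use. Splitting the errors by study appears for one-sided hypotheses in the family-wise error rate (FWER) argument of \cite[Theorem 3.1]{BH13}, and in \cite{BH18} for a design with selection in both studies. The view of a step-up procedure as the largest self-consistent set is from Blanchard and Roquain \cite{BR08}. The telescoping sum, the conditioning on the other features and the harmonic bound go back to Benjamini and Yekutieli \cite{BY01}; see also \cite[Lemma 3.2]{BR08}. The function that we integrate is, up to scale, the calibrator used in \cite{XWR24}. Our contribution is the directional split (\ref{split}), which makes these one-study arguments sufficient.

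\section{Notation}

For feature $j\in\{1,\ldots,m\}$ and study $i\in\{1,2\}$, let $H_{ij}$ be $-1$, $0$ or $1$ according as the effect is to the left, absent, or to the right. Study 1 is the primary study. The non-replicated features form the set
$$\mathcal N=\{j:(H_{1j},H_{2j})\notin\{(1,1),(-1,-1)\}\}.$$
Let $f_{00}$ be the fraction of features with $H_{1j}=H_{2j}=0$, and let $f_{\cdot0}\ge f_{00}$ be the fraction with $H_{2j}=0$.

Write $P_{ij}(d)\in(0,1]$ for the one-sided $p$-value in direction $d\in\{-1,1\}$, $P_{ij}$ for the pair of these, and $P_1=(P_{11},\ldots,P_{1m})$. A random variable $U$ is \emph{valid} if $\Pr(U\le u)\le u$ for all $u\ge0$. As in \cite{HBBS15}, $P_{ij}(d)$ is valid whenever $H_{ij}\ne d$.

Let $D_j$ be the direction with the smaller primary $p$-value, with ties broken by a fixed rule, and put $P'_{ij}=P_{ij}(D_j)$. The set $\mathcal R_1$ of features that are followed up is a function of $P_1$, and $R_1=|\mathcal R_1|$. Among them, the non-replicated features whose follow-up test is of a true one-sided null hypothesis are
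$$\mathcal N_2=\{j\in\mathcal R_1\cap\mathcal N:H_{2j}\ne D_j\}.$$
This set is also a function of $P_1$.

A claim for feature $j$ is made in direction $D_j$, and is true if $H_{1j}=H_{2j}=D_j$. If $R$ claims are made and $S$ of them are true, the directional error rates are
$$FDR=E\left(\frac{R-S}{\max(R,1)}\right),\qquad FWER=\Pr(R-S>0).$$

A random vector $X$ is \emph{PRDS} on a set $J$ of indices \cite{BY01} if $\Pr(X\in C\mid X_j=u)$ is nondecreasing in $u$ for every $j\in J$ and every increasing set $C$. A vector with independent coordinates is PRDS on any $J$. Finally, $h_k=\sum_{i=1}^k1/i$ and $h_0=0$.

\section{Directional FDR replicability}

\subsection{The FDR $r$-values}\label{sec-r}

We recall the definition from \cite{HBB14,HBBS15}. Fix $l_{00}\in[0,1)$ and $c_2\in(0,1)$. For $x\in(0,1)$ and $i,j\in\mathcal R_1$, let
\begin{gather}
c_1(x)=\frac{1-c_2}{1-l_{00}(1-c_2x)},\notag\\
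e_j(x)=\max\left(\frac{P'_{1j}}{c_1(x)},\frac{R_1P'_{2j}}{mc_2}\right),\qquad
f_i(x)=\min_{j:\,e_j(x)\ge e_i(x)}\frac{m\,e_j(x)}{\mathrm{rank}[e_j(x)]},\label{def}
\end{gather}
where tied values receive the largest rank. The $r$-value $r_i$ is the root of $f_i(x)=x$ in $(0,1)$, or $1$ if there is none.

\subsection{The level $q$ procedure and its FDR}

For $q\in(0,1)$, the procedure makes a claim for each feature in $\mathcal R_2=\{i\in\mathcal R_1:r_i\le q\}$. Thus $R=|\mathcal R_2|$.

\medskip
{\noindent\bf Definition \cite{BH13,HBB14}. }{\sl A selection rule is stable if two values of $P_1$ that differ only at feature $j$, and that both select $j$, give the same set $\mathcal R_1$.}

\begin{theorem}\label{thm-fdr}
Assume that
\begin{enumerate}
\item[(A)] for each $j\in\mathcal N$, $P_{2j}$ is independent of $P_1$;
\item[(B)] given $P_1$, the follow-up $p$-values $(P'_{2k})_{k\in\mathcal R_1}$ are independent, or are PRDS on $\mathcal N_2$.
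\end{enumerate}
Assume also one of the following.
\begin{enumerate}
\item The selection rule is stable, and each $P_{1j}$ is independent of the $p$-values $(P_{1k},P_{2k})_{k\ne j}$ of the other features.
\item The primary $p$-values are arbitrarily dependent, and $mh_m$ takes the place of $m$ in (\ref{def}).
\item The primary $p$-values are arbitrarily dependent, and every selected feature has $P'_{1j}\le t$ for a fixed $t\in(0,1)$. The function
$$\tilde c_1(x)=\max\{a:a(1+h_{\lceil tm/(ax)\rceil-1})=c_1(x)\}$$
takes the place of $c_1(x)$ in (\ref{def}), and $r_i$ is the least $x\in(0,1)$ with $f_i(x)\le x$, or $1$ if there is none.
\end{enumerate}
Then
\begin{equation}\label{bound}
FDR\le c_2q+(1-f_{\cdot0})\,c_1(q)\,q.
\end{equation}
In particular, $FDR\le q$ if $l_{00}\le f_{00}$.
\end{theorem}
The proof is in Appendix \ref{app-fdr}.

\begin{remark}\label{rem-reading}
This is Theorem 3.1 of \cite{HBBS15}, with a smaller bound, without stability in items 2 and 3, and with two points made explicit that the wording there leaves open. First, the condition on the follow-up study applies to the $p$-values in the tested directions, given the primary study. Second, the independence in item 1 includes the follow-up $p$-values of the other features. Appendix \ref{app-ex} shows that the theorem is false if either point is dropped.

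For two independent studies, the conditions ask only that the follow-up $p$-values be independent or PRDS in the tested directions and, in item 1, that the primary $p$-values be independent. As in \cite{HBBS15}, the studies need not be independent: $P_{2j}$ may depend on $P_{1j}$ for a replicated feature.
\end{remark}

\begin{remark}
The proof of (\ref{bound}) uses only that $xc_1(x)$ is continuous, strictly increasing, and tends to $0$ with $x$. So the theorem also holds with the constant $c_1=(1-c_2)/(1-l_{00})$, which is at least $c_1(x)$. In items 1 and 2, $f_i$ is then constant and $r_i=\min(f_i,1)$, with no equation to solve. For $l_{00}=0.8$ and $q=0.05$, this raises their primary study thresholds by $10\%$.
\end{remark}

\section{Directional FWER replicability}

The Bonferroni $r$-value of $j\in\mathcal R_1$ is the root of $me_j(x)=x$ in $(0,1)$, or $1$ if there is none. The same split gives Theorem 4.1 of \cite{HBBS15}.

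\begin{theorem}\label{thm-fwer}
If (A) holds and $l_{00}\le f_{00}$, then claiming the features with Bonferroni $r$-values at most $\alpha\in(0,1)$ gives $FWER\le\alpha$.
\end{theorem}
The proof is in Appendix \ref{app-fwer}.

\appendix

\section{Proof of Theorem \ref{thm-fdr}}\label{app-fdr}

\paragraph{The set of claims.}
Let $s(x)$ be $xc_1(x)/m$, $xc_1(x)/(mh_m)$ and $x\tilde c_1(x)/m$ in items 1, 2 and 3 respectively. Put $s_1=s(q)$ and $s_2=c_2q/\max(R_1,1)$. Call $A\subseteq\mathcal R_1$ \emph{self-consistent} if
$$P'_{1j}\le|A|s_1\quad\text{and}\quad P'_{2j}\le|A|s_2\qquad\text{for all }j\in A.$$
A union of such sets is self-consistent. We first check that \emph{$\mathcal R_2$ is the largest self-consistent set.}

The biggest subset of $\mathcal R_1$ whose maximal $e$-value is $e_j(x)$ has $\mathrm{rank}[e_j(x)]$ elements. Hence
\begin{equation}\label{minmax}
\frac{f_i(x)}{x}=\min_{A:\,i\in A\subseteq\mathcal R_1}\ \frac1{|A|}\max_{j\in A}\ \max\left(\frac{P'_{1j}}{s(x)},\frac{R_1P'_{2j}}{c_2x}\right).
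\end{equation}
So $f_i(q)\le q$ exactly when $i$ lies in a self-consistent set, and it remains to see that $\{x:f_i(x)\le x\}=[r_i,1)$. The right side of (\ref{minmax}) tends to $\infty$ as $x\downarrow0$. It therefore suffices that $s(x)$ be strictly increasing, and continuous (items 1 and 2) or right-continuous (item 3). In items 1 and 2 this is clear from the formula for $c_1$. In item 3, $s(x)$ is the largest root $y$ of
\begin{equation}\label{root}
y\,(1+h_{\lceil t/y\rceil-1})=xc_1(x)/m.
\end{equation}
The left side is piecewise linear in $y$, runs from $0$ to $\infty$, and jumps only downward. After reaching one level it thus reaches every higher level, so $s(x)$ is strictly increasing. The left side is also right-continuous, so $s(x+)\ge s(x)$ is a root of (\ref{root}) and must equal $s(x)$.

\paragraph{Splitting the false claims.}
For each $j$ with $H_{2j}\ne0$, define a nonrandom direction by $d_j=H_{2j}$ if $j\in\mathcal N$, and $d_j=-H_{2j}$ otherwise. In both cases $d_j\ne H_{1j}$. A false claim outside $\mathcal N_2$ has either $j\in\mathcal N$ and $D_j=H_{2j}$, or $j\notin\mathcal N$ and $D_j=-H_{2j}$. Either way, $H_{2j}\ne0$ and $D_j=d_j$. Writing $W_j=\mathbf I[j\in\mathcal R_2]/\max(R,1)$, we get
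\begin{equation}\label{split}
\frac{R-S}{\max(R,1)}=\sum_{j\in\mathcal N_2}W_j+\sum_{j:\,H_{2j}\ne0}W_j\,\mathbf I[D_j=d_j].
\end{equation}
We show that the first sum has mean at most $c_2q$, and that each of the $m(1-f_{\cdot0})$ terms of the second has mean at most $c_1(q)q/m$.

\paragraph{The first sum.}
Condition on $P_1$ throughout this paragraph. This fixes $\mathcal R_1$, $\mathcal N_2$, $s_2$ and the directions. For $j\in\mathcal N_2$, the variable $U=P'_{2j}$ is valid by (A). Raising a follow-up $p$-value creates no new self-consistent set, so $\{R\le r\}$ is an increasing set of values of $(P'_{2k})$. By (B), $\Pr(R\le r\mid U=u)$ is nondecreasing in $u$, and hence so is its average $\Pr(R\le r\mid U\le u)$. Put $F_r=\Pr(R\le r\mid U\le rs_2)$, where a probability given a null event is taken to be $0$. Then
\begin{align*}
E(W_j)&\le\sum_{r=1}^{R_1}\frac{\Pr(R=r,\ U\le rs_2)}{r}
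\le s_2\sum_{r=1}^{R_1}\Pr(R=r\mid U\le rs_2)\\
&\le s_2\sum_{r=1}^{R_1}(F_r-F_{r-1})\le s_2.
\end{align*}
The first three inequalities use self-consistency, validity and monotonicity, in that order. The first sum in (\ref{split}) has at most $R_1$ terms, so its mean is at most $c_2q$.

\paragraph{The second sum.}
Fix $j$ with $H_{2j}\ne0$. Let $T=W_j\mathbf I[D_j=d_j]$, and let $U=P_{1j}(d_j)$, which is valid because $d_j\ne H_{1j}$. If $T\ne0$, then $T=1/R$ and $U\le Rs_1$.

\emph{Item 1.} Condition on the $p$-values of all the other features, which leaves $U$ valid. Then $R$ has the same value $n$ in all outcomes in which $j$ is claimed. Indeed, take two such outcomes, with sets of claims $A$ and $A'$, where $|A|\le|A'|$. By stability they have the same $\mathcal R_1$. In the first outcome $j$ meets the thresholds for size $|A|$, hence for size $|A'|$, and the other features have the same $p$-values as in the second. So $A'$ is self-consistent in the first outcome too, and $|A'|\le|A|$. Therefore, if $j$ can be claimed at all,
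$$E(T)\le\Pr(U\le ns_1)/n\le s_1=c_1(q)q/m.$$

\emph{Items 2 and 3.} Let $K=m$ in item 2 and $K=\lceil t/s_1\rceil$ in item 3. If $T\ne0$, then $U\le Ks_1$ and $R\ge\lceil U/s_1\rceil$. So $T\le\mathbf I[U\le Ks_1]/\lceil U/s_1\rceil$. This is a nonincreasing function of the valid variable $U$, whence
$$E(T)\le\int_0^{Ks_1}\frac{du}{\lceil u/s_1\rceil}=s_1h_K\le c_1(q)q/m.$$
The last step is an equality in item 2. In item 3 it follows from (\ref{root}), since $h_K\le1+h_{K-1}$.

\medskip
This proves (\ref{bound}). If $l_{00}\le f_{00}$, then $(1-f_{\cdot0})c_1(q)\le(1-l_{00})c_1(q)\le1-c_2$, and so $FDR\le q$.\hfill$\square$

\section{Proof of Theorem \ref{thm-fwer}}\label{app-fwer}

Since $xc_1(x)$ is increasing, a claimed feature has $P'_{1j}\le c_1(\alpha)\alpha/m$ and $P'_{2j}\le c_2\alpha/R_1$. Splitting as in (\ref{split}),
$$R-S\le\sum_{j\in\mathcal N_2}\mathbf I[P'_{2j}\le c_2\alpha/R_1]+\sum_{j:\,H_{2j}\ne0}\mathbf I[P_{1j}(d_j)\le c_1(\alpha)\alpha/m].$$
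The $p$-values in the first sum are valid given $P_1$, and those in the second are valid. Hence $FWER\le E(R-S)\le c_2\alpha+(1-f_{\cdot0})c_1(\alpha)\alpha\le\alpha$.\hfill$\square$

\section{Examples for Remark \ref{rem-reading}}\label{app-ex}

These examples concern the statement of Theorem \ref{thm-fdr} and play no part in its proof. Take $m=100$, $q=0.05$, $l_{00}=0$ and $P_{ij}(-1)=1-P_{ij}(1)$. Select every feature; this rule is stable, and fits item 3 with $t=1/2$. Let $U_1,\ldots,U_{99}$ be independent and uniform on $(0,1)$, let $M$ be their minimum, and let $b=0.9q/m$. Then
$$\pi_1=\Pr(M\le b)>0.043,\qquad\pi_2=\Pr(b<M\le2b)>0.041.$$
A \emph{small} $p$-value is a fresh uniform draw from $(0,\min(s_1,s_2))$, so it meets every threshold. A \emph{large} one is a fresh uniform draw from $(1/4,1/2)$, so it meets none. If a $p$-value is small with probability at least $1/2$ and large otherwise, then the $p$-value in the opposite direction is valid.

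In each example, feature 100 has effects $(1,1)$ and is the only replicated feature. The primary $p$-values are independent, and $(P_{2j})_{j\in\mathcal N}$ is independent of $P_1$.

\begin{enumerate}
\item \emph{PRDS in a fixed direction cannot replace (B).} Let $c_2=0.9$, so that $s_2=b$. For $j\le99$, take effects $(-1,0)$, with $P_{1j}(-1)$ small and $P_{2j}(-1)=U_j$. Let $P_{1,100}(1)$ be small, and let $P_{2,100}(1)$ be small if $M>b$ and large otherwise. The studies are independent. The right-sided follow-up $p$-values are PRDS on the true nulls, since for fixed auxiliary draws they are nondecreasing in the variables $1-U_j$. The proportion of false claims is $1$ if $M\le b$, and at least $1/2$ if $b<M\le2b$. So $FDR\ge\pi_1+\pi_2/2>q$ in all three items.

\item \emph{Unconditional independence cannot replace (B).} In the first example, toss an independent fair coin, and on tails interchange small and large in both $p$-values of feature 100. The follow-up $p$-values are now jointly independent. The proportion of false claims is still $1$ if $M\le b$, and is at least $1/2$ if $b<M\le2b$ and the coin shows heads. So $FDR\ge\pi_1+\pi_2/4>q$ in all three items.

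\item \emph{In item 1, independence within the primary study is not enough.} Let $c_2=0.1$, so that $s_1=b$. For $j\le99$, take effects $(0,-1)$, with $P_{1j}(-1)=U_j$ and $P_{2j}(-1)$ small. Define feature 100 as in the first example. Then (A) and (B) hold and the follow-up $p$-values are jointly independent, yet $FDR\ge\pi_1+\pi_2/2>q$ as before.
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{HBBS15}
Heller, R., Bogomolov, M., Benjamini, Y. and Sofer, T. (2015).
\newblock Testing for replicability in a follow-up study when the primary study hypotheses are two-sided.
\newblock arXiv:1503.02278.

\bibitem{HBB14}
Heller, R., Bogomolov, M. and Benjamini, Y. (2014).
\newblock Deciding whether follow-up studies have replicated findings in a preliminary large-scale omics study.
\newblock {\em Proceedings of the National Academy of Sciences}, 111 (46):16262--16267.

\bibitem{BH13}
Bogomolov, M. and Heller, R. (2013).
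\newblock Discovering findings that replicate from a primary study of high dimension to a follow-up study.
\newblock {\em Journal of the American Statistical Association}, 108 (504):1480--1492. Numbering as in arXiv:1207.0187.

\bibitem{BH18}
Bogomolov, M. and Heller, R. (2015).
\newblock Assessing replicability of findings across two studies of multiple features.
\newblock arXiv:1504.00534.

\bibitem{BY01}
Benjamini, Y. and Yekutieli, D. (2001).
\newblock The control of the false discovery rate in multiple testing under dependency.
\newblock {\em The Annals of Statistics}, 29 (4):1165--1188.

\bibitem{BR08}
Blanchard, G. and Roquain, E. (2008).
\newblock Two simple sufficient conditions for FDR control.
\newblock {\em Electronic Journal of Statistics}, 2:963--992.

\bibitem{Sofer17}
Sofer, T., Heller, R., Bogomolov, M. et al. (2017).
\newblock A powerful statistical framework for generalization testing in GWAS, with application to the HCHS/SOL.
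\newblock {\em Genetic Epidemiology}, 41 (3):251--258.

\bibitem{XWR24}
Xu, Z., Wang, R. and Ramdas, A. (2024).
\newblock Post-selection inference for e-value based confidence intervals.
\newblock {\em Electronic Journal of Statistics}, 18 (1):2292--2338.

\end{thebibliography}
\end{document}
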